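# OPTIMAL RATES IN THE THRESHOLD-CROSSING MODEL WHEN A CONCAVE INDEX IS KNOWN ONLY ON A SEGMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how accurately the error distribution of a binary threshold-crossing model can be estimated when, as in Matzkin (1988), it is identified by fixing the index on a subset of its domain. There are $K$ regressors and $N$ observations. The subset is a segment, the index is concave and obeys slope bounds, and the density of the regressors is bounded above and, around the middle of the segment, bounded away from zero. The distribution function is unrestricted, and its error is measured in $L^1$ on an interior interval.

First, the minimax rate is determined for every concave choice of the fixed values, up to constants when $K\ge3$ and up to a logarithmic factor when $K=2$. It is $N^{-1/(K+1)}$ for linear values and $N^{-2/(2K+3)}$ for strongly concave values, and every intermediate exponent occurs. With linear values, imposing homogeneity does not improve the exponent, while weakening concavity to quasiconcavity slows the rate to $N^{-1/(K+2)}$.

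Second, for $K\ge3$ and linear values, an example is given in which the maximum likelihood estimator over the concave class converges at the exact rate $N^{-2/(K(K+2))}$.

## 1. INTRODUCTION

Binary threshold-crossing models describe decisions such as whether to work or whether to enter a market. An outcome $y$ equals one when an index $h(r)$ of $K$ observable variables is at least as large as an unobservable term with distribution function $F$. The data reveal only the composition $F(h(r))$, so some restriction is needed to separate the two functions.

Cosslett (1983) left $F$ unrestricted and took $h$ to be parametric. Matzkin (1988, 1992) showed that neither function needs a parametric form. Her central condition is that all admissible indices agree on a set $\bar T$. Homogeneity of degree one and additive separability, each with a normalization, deliver such a set: a ray in the first case and an axis in the second. She proved that maximum likelihood over a compact class of indices is strongly consistent. This leaves open how fast any estimator can converge under her condition, and how fast maximum likelihood converges.

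Later work obtains rates from smoothness and from structure imposed on the whole domain. Lewbel and Linton (2007) treat smooth homothetically separable models. Yan (2024) treats a smooth additively separable index, and obtains consistency for $(h,F)$ and a rate for the choice probability.

A second line of work concerns parameters identified on sets of measure zero (Khan and Tamer (2010)). Chen and Gao (2025) show that an integral of an $s$-smooth regression over an $m$-dimensional submanifold has minimax rate $N^{-s/(2s+K-m)}$. We know of no earlier rate for $F$ when a concave index is known only on $\bar T$.

In this paper, we let $\bar T$ be a segment and $h$ a concave function that obeys slope bounds and equals a given function $\varphi$ on $\bar T$. We assume bounds on the density of $r$ and use an interior $L^1$ loss. We find the minimax rate for $F$ for every $\varphi$, with a logarithmic gap only when $K=2$. The rate depends on the curvature of $\varphi$ through one explicit quantity.

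When $\varphi$ is linear, the rate is $N^{-1/(K+1)}$. The entire function $F$, which may be discontinuous, then has the exponent that the formula of Chen and Gao assigns to a single integral of a Lipschitz regression along the segment. The same lower bound holds for homogeneous and for additively separable indices. Thus these two restrictions give no better exponent than concavity and linearity on one segment.

Maximum likelihood over the same concave class can be much slower. For $K\ge3$ and linear $\varphi$, we give a distribution of the data under which it converges at the exact rate $N^{-2/(K(K+2))}$. Estimators that optimize over large classes are known to be sometimes suboptimal (Birgé and Massart (1993)). In convex regression, Kur, Gao, Guntuboyina, and Sen (2020) show that least squares can lose a factor of up to two in the exponent. Here the ratio of the exponents is about $K/2$. The estimator distorts $F$ in order to give $h$ curvature with which to fit noise.

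Section 2 describes the model. Section 3 states the optimal rates, and Section 4 evaluates them in examples. Section 5 presents an estimator that attains the upper bounds. Section 6 treats maximum likelihood, and Section 7 summarizes. The proofs are in the appendices.

## 2. THE MODEL

We observe $N$ independent copies of $(y,r)$, where

$$y=1[h^*(r)-\eta\ge0],$$

and $\eta$ is independent of $r$ with distribution function $F^*$. Hence $p^*(r)=\Pr(y=1\mid r)=F^*(h^*(r))$.

We write $r=(t,x)\in R\times R^d$, with $d=K-1\ge1$. The norm $\|x\|$ is the maximum norm, and $B(\delta)=[-\delta,\delta]^d$. The segment is $\bar T=[1,4]\times\{0\}$. We fix $L\ge2$ and a concave function $\varphi:R\to R$ with slopes in $[1/L,L]$.

*Assumptions on the index $h:R^K\to R$:*

**W.1.** The slopes of $h(\cdot,x)$ lie in $[1/L,L]$, and $|h(t,x)-h(t,x')|\le L\|x-x'\|$.

**W.2.** $h$ is concave.

**W.2′.** $h$ is quasiconcave.

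**W.3.** $h(t,0)=\varphi(t)$ for $1\le t\le4$.

We let $W_\varphi$ be the set of functions satisfying W.1, W.2, and W.3. Assumption W.3 is the requirement of agreement on $\bar T$ in Matzkin (1988). On a compact domain, $W_\varphi$ is compact in the supremum norm, as her Theorem 4 requires.

*Assumption on the distribution function:*

**Γ.1.** $F^*$ belongs to the set $\Gamma$ of all nondecreasing functions from $R$ to $[0,1]$.

*Assumption on the distribution $G$ of $r$:*

**G.1.** $G$ has a bounded density $g$ that vanishes outside $[1,5]\times B(1)$ and is bounded away from zero on $T_0=[3/2,7/2]\times B(1)$.

We measure errors by

$$\|F-F'\|_\varphi=\int_{\varphi(2)}^{\varphi(3)}|F(v)-F'(v)|\,dv .$$

This is equivalent to Matzkin's metric $d_\Gamma$, restricted to the values taken on the middle of the segment. The minimax risk of a set $W$ of indices is

$$\mathcal R_N(W)=\inf_{\hat F}\ \sup_{(h^*,F^*)\in W\times\Gamma}E\|\hat F-F^*\|_\varphi .$$

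Our lower bounds hold when $g$ is known, and our estimators do not use $g$. Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ depend only on $K$, $L$, and the bounds in G.1. The sample size is taken to be large.

Monotonicity in the regressors can be added without changing any rate. Suppose that $(t,x)$ is a linear change of the original regressors in which $t$ has positive coefficients. The indices constructed below contain a constant $\kappa>0$, and they are increasing in those regressors when $\kappa$ is small. We fix $\kappa\le1/(8d)$ and allow constants to depend on it.

## 3. OPTIMAL RATES

The *deviation* of an interval is the largest difference, on that interval, between $\varphi$ and its chord. It cannot decrease when the interval is enlarged.

**DEFINITION:** *For $\varepsilon>0$, let*

$$S(\varepsilon)=\inf\sum_i|I_i|^{1/2},$$

*where the infimum is over finite partitions of $[2,3]$ into intervals $I_i$ of deviation at most $\varepsilon$. Let*

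$$\varepsilon_N=\inf\{\varepsilon>0:\ N\varepsilon^{K+1}\ge S(\varepsilon)^2\}.$$

The function $S$ is nonincreasing and at least one. The number $S(\varepsilon)^2$ is an effective count of the linear pieces of $\varphi$, since $m$ pieces of equal length give the value $m$.

**THEOREM 1:** *Suppose that Γ.1 and G.1 hold. If $K\ge3$, then*

$$c\,\varepsilon_N\le\mathcal R_N(W_\varphi)\le C\,\varepsilon_N .$$

*If $K=2$, the same holds with the upper bound multiplied by $(\log N)^C$. The constants do not depend on $\varphi$.*

The next theorem compares concavity with stronger and weaker restrictions.

**THEOREM 2:** *Suppose that Γ.1 and G.1 hold, $K\ge2$, and $\varphi(t)=t$, so that $\varepsilon_N=N^{-1/(K+1)}$.*

*(i) Let $W$ consist either of the members of $W_\varphi$ that are homogeneous of degree one, or of those of the form $t+w(x)$. Then $\mathcal R_N(W)\gtrsim N^{-1/(K+1)}$. This remains true when $F^*$ is restricted to a suitable scale family in the first case, or location family in the second.*

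*(ii) Let $W$ consist of the functions satisfying W.1, W.2′, and W.3. Then $\mathcal R_N(W)\asymp N^{-1/(K+2)}$. The same rate holds if W.2′ is dropped.*

Part (i) concerns $F^*$ in the units fixed by W.3. It makes no claim about estimation up to scale or location. Part (ii) shows that convexity of the upper contour sets of $h^*$ does not improve the rate, although concavity of $h^*$ does.

The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 4. EXAMPLES

**EXAMPLE 1:** *Piecewise linear values.* If $\varphi$ has a fixed number $m$ of linear pieces, then $1\le S\le m^{1/2}$ and $\varepsilon_N\asymp N^{-1/(K+1)}$.

**EXAMPLE 2:** *Decreasing returns along the segment.* For any $\varphi$, cut $[2,3]$ at the multiples of $\varepsilon^{1/2}$ and wherever the slope of $\varphi$ crosses such a multiple. This gives $O(\varepsilon^{-1/2})$ intervals of deviation at most $\varepsilon$, so $S(\varepsilon)\lesssim\varepsilon^{-1/4}$.

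Suppose now that $\varphi$ is strongly concave on $[2,3]$, as $\log t$ is. Every admissible interval has length $O(\varepsilon^{1/2})$, so the reverse inequality holds with a constant that depends on $\varphi$. Hence $\varepsilon_N$ is of order $N^{-2/(2K+3)}$, which is the slowest possible.

**EXAMPLE 3:** *Intermediate exponents.* Let $\mu$ be the uniform measure on the symmetric Cantor set in $[2,3]$ with ratio $\rho\in(1/4,1/2)$. Let $\varphi'(t)=2-\mu((-\infty,t])$. By self-similarity, each of the $2^k$ intervals of generation $k$ has deviation $c_\rho(\rho/2)^k$.

Suppose that $c_\rho(\rho/2)^{k+1}\le\varepsilon<c_\rho(\rho/2)^k$. The intervals of generation $k+1$ and the gaps between them give $S(\varepsilon)=O((2\sqrt\rho)^k)$. Conversely, an admissible partition cuts every interval of generation $k$. Each interval of generation $k-1$ therefore contains pieces of total length at least $(1-2\rho)\rho^{k-1}$, which gives a lower bound of the same order. Thus $\varepsilon_N$ is of order

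$$N^{-1/(K+1+2a)},\qquad a=\frac{\log(2\sqrt\rho)}{\log(2/\rho)},$$

and $a$ takes every value in $(0,1/4)$.

## 5. ESTIMATION

The identification argument suggests averaging the responses near $\bar T$. Appendix B shows that this guarantees the rate $N^{-1/(K+2)}$ when $\varphi(t)=t$. To do better, we first estimate $p^*$ along a line far from $\bar T$, where observations are plentiful. We then carry the estimate to lines that are successively closer. The probabilities on two lines differ only by a change of variable, and concavity leaves few possible changes of variable near $\bar T$.

Matching points with equal values of a regression is also the basis of Lewbel and Linton (2007). That concave functions near an affine function form a small set is familiar from Guntuboyina and Sen (2015) and Kur et al. (2020).

Each step uses the minimum distance rule of Yatracos (1985); see also Devroye and Lugosi (2001). Given $n$ observations, a box $U$, and a finite set $P$ of functions from $U$ to $[0,1]$, to *select* from $P$ is to minimize

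$$Z(q)=\max_{q',q''\in P}\Big|\frac1n\sum_i1[r^i\in U]\,(y^i-q(r^i))\,\mathrm{sign}\big(q'(r^i)-q''(r^i)\big)\Big| .\tag{5.1}$$

Put $\varepsilon=2\varepsilon_N$, $\delta_0=1/(20L^2)$, and $\gamma=(K-2)/(K+4)$. Define

$$R_j=(\delta_0/\varepsilon)^{2^{-j}},\qquad\delta_j=\varepsilon R_j,\qquad\nu_j=\varepsilon R_j^{-\gamma},\qquad J_j=[2-3L^2\delta_j,\ 3+3L^2\delta_j].$$

Let $m$ be the integer for which $2<R_m\le4$. We use disjoint subsamples of sizes $n_0=\lfloor N/2\rfloor$ and $n_j=\lfloor N2^{j-m-2}\rfloor$, $j=1,\dots,m$. A net of a set of functions is always chosen inside that set.

*Step 0.* Select $\hat p$ on $T_0$ from a minimal $L^1(T_0)$ net, of radius $N^{-2/(K+4)}$, of the functions $F\circ h$ with $(h,F)\in W_\varphi\times\Gamma$. Draw $X_0$ uniformly from $B(\delta_0)$, and put $f_0=\hat p(\cdot,X_0)$.

*Step $j$, for $j=1,\dots,m$.* Partition $J_j$ into the intervals $I$ of Lemma B.2. For each $I$, form two minimal $\nu_j$-nets in the supremum norm:

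(a) a net of $W_\varphi$ on $I\times B(\delta_j)$;

(b) a net of the inverse functions $h(\cdot,x')^{-1}$, with $h\in W_\varphi$ and $x'\in B(\delta_{j-1})$, on the $L\delta_j$-neighborhood $V_I$ of $\varphi(I)$.

On $I\times B(\delta_j)$, select among the functions $f_{j-1}(\tilde\tau(\tilde h(t,x)))$, with $\tilde h$ in (a) and $\tilde\tau$ in (b). Draw $X_j$ uniformly from $B(\delta_j)$. Define $f_j$ on $J_j$ by evaluating the selected functions at $x=X_j$.

The estimator is $\hat F=f_m\circ\varphi^{-1}$. Replacing it by a nearest member of $\Gamma$ at most doubles its error. The nets are large, so the construction shows what is attainable and is not meant as a practical algorithm.

The index can be estimated as well. Let $\bar h$ be $h^*$ truncated to $[\varphi(2),\varphi(3)]$, and put

$$\hat h(r)=\varphi(2)+\big|\{v\in[\varphi(2),\varphi(3)]:\hat F(v)\le\hat p(r)\}\big| .$$

**COROLLARY:** *Under the assumptions of Theorem 1, suppose that $h^*\in W_\varphi$ and that $F^*$ has slope at least $c_0>0$ on $h^*(T_0)$. Then $c_0\,E\int_{T_0}|\hat h-\bar h|$ obeys the upper bound of that theorem.*

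## 6. MAXIMUM LIKELIHOOD

In this section, $\varphi(t)=t$ and $K\ge3$. Let $(\hat h_N,\hat F_N)$ be any maximizer over $W_\varphi\times\Gamma$ of

$$\sum_{i=1}^N\big\{y^i\log F(h(r^i))+(1-y^i)\log(1-F(h(r^i)))\big\}.$$

This is Matzkin's estimator for the set $W_\varphi$. A maximizer exists because the maximum over $F$ depends on $h$ only through the ordering of the values $h(r^i)$.

The example is as follows. On $B(1)$, let

$$\psi(x)=\kappa\sum_{k=1}^d(|x_k|+x_k^2),$$

and continue each summand linearly outside $[-1,1]$. Let $h^*(t,x)=t-\psi(x)$, and write $u=h^*(t,x)$. Let $F^*$ be a continuous and strictly increasing distribution function that equals $v/5$ on $[1,4]$.

The support of $r$ is $T=\{1\le u\le4,\ x\in B(1)\}$, so every value of $h^*$ on the support is attained on $\bar T$. The density is constant on

$$U_0=\{2.4\le u\le2.6,\ x\in Q_0\},\qquad Q_0=[1/3,2/3]^d ,$$

and equals $\theta\min\{1,u-1,4-u\}^b$ on the rest of $T$. Here $b$ is large, $\theta$ is small, and neither depends on $N$. Since $0\le\psi\le1/4$ on $B(1)$, Assumption G.1 holds.

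**THEOREM 3:** *Let $K\ge3$ and $\varphi(t)=t$. There exist $b,\theta,c>0$ such that, in this example, every sequence of maximizers satisfies*

$$\liminf_{N\to\infty}\Pr\Big(\|\hat F_N-F^*\|_\varphi\ge c\,N^{-2/(K(K+2))}\Big)\ge\frac12$$

*and*

$$\|\hat F_N-F^*\|_\varphi=O_p\big(N^{-2/(K(K+2))}\big).$$

With three regressors, the exponent is $2/15$. The optimal exponent is $1/4$, and local averaging, which ignores concavity, guarantees $1/5$.

The proof is in Appendix C; the following calculation explains the exponent. Let $\chi$ be concave, with curvature of order $\delta$. Replacing $(h,F)$ by $(\chi\circ h,F\circ\chi^{-1})$ makes the index more concave in the sense of Debreu (1976), and leaves the probabilities unchanged. It violates W.3, but this can be repaired within a tube of radius $O(\delta)$ around $\bar T$, at a cost of order $N\delta^{K+1}$ in log-likelihood.

In exchange, the contour sets can be bent toward individual observations without losing concavity. This gains an amount of order $N^{(K-1)/(K+1)}\delta^{1/(K+1)}$. The gain and the cost balance at $\delta=N^{-2/(K(K+2))}$.

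## 7. SUMMARY

We have studied the threshold-crossing model with a concave index that is known on a segment. Under slope and density bounds, and for an interior $L^1$ loss, the best rate for the distribution function balances $N\varepsilon^{K+1}$ against $S(\varepsilon)^2$. The result is exact up to constants for $K\ge3$. For $K=2$, we have not removed a logarithmic factor.

With linear values on the segment, homogeneity and additive separability do not improve the exponent, and quasiconcavity does not suffice to attain it. For $K\ge3$, maximum likelihood over the concave class can converge with an exponent of order $1/K^2$, although one of order $1/K$ is attainable. We have made no claim about maximum likelihood over the smaller class of homogeneous indices.

## APPENDIX A

In this appendix, we prove the lower bounds of Theorems 1 and 2.

**LEMMA A.1:** *Let $I_1,\dots,I_m$ be nonoverlapping closed intervals in $[2,3-L\varepsilon]$, with lengths $\ell_i$, and put $\Sigma=\sum_i\ell_i^{1/2}$. Let $\Delta_i$ be continuous, zero outside $I_i$, and concave on $I_i$ with maximum $\varepsilon$. For $\sigma\in\{0,1\}^m$, put*

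$$\chi_\sigma=\varphi+\varepsilon-\sum_i\sigma_i\Delta_i,\qquad h_\sigma(t,x)=\min\{\varphi(t),\ \chi_\sigma(t-\kappa\|x\|)\}.$$

*Suppose that every $\chi_\sigma$ has slopes in $[1/L,L]$. Then every $h_\sigma$ satisfies W.1, W.2′, and W.3. If $N\varepsilon^{K+1}\le c\Sigma^2$, any set $W$ containing all the $h_\sigma$ has $\mathcal R_N(W)\gtrsim\varepsilon$.*

**PROOF:** Both functions in the minimum satisfy W.1 and are quasiconcave. Since $\varphi\le\chi_\sigma\le\varphi+\varepsilon$, W.3 holds.

Choose a continuous and strictly increasing distribution function $H$ with values in $[1/4,3/4]$ on $[0,5]$, which is linear on each $I_i$ with increment $\pi_i=\ell_i^{1/2}/(4\Sigma)$. Let $F_\sigma=H\circ\chi_\sigma^{-1}$. Then

$$F_\sigma(h_\sigma(t,x))=\min\{H(\chi_\sigma^{-1}(\varphi(t))),\ H(t-\kappa\|x\|)\}.$$

Because $t-L\varepsilon\le\chi_\sigma^{-1}(\varphi(t))\le t$, this probability does not depend on $\sigma$ when $\|x\|\ge L\varepsilon/\kappa$.

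Changing $\sigma_i$ changes $\chi_\sigma^{-1}$ only on $V_i=\varphi(I_i)+\varepsilon$. There, both versions take values in $I_i$ and differ by at most $L\varepsilon$. The probability therefore changes by at most $L\varepsilon\pi_i/\ell_i$, on a set of volume $O(\ell_i\varepsilon^d)$. The Kullback-Leibler divergence between the two samples is at most

$$CN\ell_i\varepsilon^d(\varepsilon\pi_i/\ell_i)^2\lesssim N\varepsilon^{K+1}/\Sigma^2,$$

which is less than one when $c$ is small.

The $V_i$ are nonoverlapping subsets of $[\varphi(2),\varphi(3)]$. On $V_i$, the function $F_\sigma$ depends only on $\sigma_i$. The area between its two versions is $\int\Delta_i\,dH\ge\varepsilon\pi_i/2$.

Give $\sigma$ the uniform prior and apply the two-point bound to each coordinate, as in Assouad's lemma (Tsybakov (2009, Chapter 2)). The average expected error on $V_i$ is at least a constant multiple of $\varepsilon\pi_i$. Finally, $\sum_i\pi_i=1/4$. Q.E.D.

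**LEMMA A.2:** *For every $\varphi$, $\mathcal R_N(W_\varphi)\gtrsim N^{-1/(K+1)}$. Moreover, Theorem 2(i) holds.*

**PROOF:** Let $\varepsilon=cN^{-1/(K+1)}$. Let $H$ be a continuous and strictly increasing distribution function that rises linearly from $1/4$ to $3/4$ on $[0,5]$. For $z\in\{0,\varepsilon\}$, take

$$h_z=\min\{\varphi(t),\ \varphi(t-\kappa\|x\|)+z\},\qquad F_z(v)=H(\varphi^{-1}(v-z)).$$

Both indices belong to $W_\varphi$. The two probabilities differ by $O(\varepsilon)$, and only where $\|x\|\lesssim\varepsilon$. The divergence between the samples is thus less than one, while $\|F_0-F_\varepsilon\|_\varphi\gtrsim\varepsilon$. The two-point bound gives the first claim.

When $\varphi(t)=t$, these indices are additively separable and the $F_z$ belong to one location family. For homogeneous indices, the same argument applies to $h_z=\min\{t,(1+z)(t-\kappa\|x\|)\}$ and $F_z(v)=H(v/(1+z))$. Q.E.D.

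**PROOF OF THE LOWER BOUND IN THEOREM 1:** Let $\varepsilon=c_1\varepsilon_N$, with $c_1\le1/2$ small. By the definition of $\varepsilon_N$ and the monotonicity of $S$,

$$N(\varepsilon_N/2)^{K+1}<S(\varepsilon_N/2)^2\le S(\varepsilon)^2.\tag{A.1}$$

If $S(\varepsilon)\le2(L^2+2)$, then $\varepsilon_N\lesssim N^{-1/(K+1)}$ and Lemma A.2 suffices.

Otherwise, partition $[2,3]$ from left to right, ending each interval when its deviation reaches $\varepsilon$. Every interval but the last has deviation exactly $\varepsilon$, and hence length at least $\varepsilon/L$. Discard the intervals not contained in $[2,3-L\varepsilon]$. There are at most $L^2+2$ of them, so the others have $\Sigma\ge S(\varepsilon)/2$.

Let $\Delta_i$ be $\varphi$ minus its chord on $I_i$. Replacing arcs by chords preserves concavity and the slope bounds, so $h_\sigma\in W_\varphi$. By (A.1), Lemma A.1 applies when $c_1$ is small. Q.E.D.

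**PROOF OF THE LOWER BOUND IN THEOREM 2(ii):** In Lemma A.1, take $m\asymp1/\varepsilon$ intervals of length $4\varepsilon$, and let the $\Delta_i$ be symmetric tents. The slopes of $\chi_\sigma$ lie in $[1/2,3/2]$, and $\Sigma^2\asymp1/\varepsilon$. We may therefore take $\varepsilon=cN^{-1/(K+2)}$. Q.E.D.

## APPENDIX B

In this appendix, we prove the upper bounds and the Corollary. We use four facts.

**(F.1)** The concave functions on $[0,1]^k$ that are bounded by $M$ and $M$-Lipschitz can be covered by $\exp\{C_k(1+M/\nu)^{k/2}\}$ balls of radius $\nu$ in the supremum norm (Bronshtein (1976)).

**(F.2)** Given a bounded interval and $0<\nu\le C$, the set $\Gamma$ can be divided into $\exp(C'/\nu)$ groups such that any two members $F,F'$ of a group satisfy $F'(v-\nu)-\nu\le F(v)\le F'(v+\nu)+\nu$ on the interval. To see this, record the nondecreasing sequence of integers $\lfloor F(k\nu)/\nu\rfloor$.

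**(F.3)** If $f\in\Gamma$, then $\int[f(v+z)-f(v-z)]\,dv\le2z$.

**(F.4)** A concave or convex function bounded by $M$ on the $z$-neighborhood of an interval is $(2M/z)$-Lipschitz on the interval.

**LEMMA B.1 (selection):** *If $U\subset T_0$ and $P$ has at most $M\ge2$ members, the minimizer $\hat q$ of (5.1) satisfies*

$$E\int_U|\hat q-p^*|\lesssim\min_{q\in P}\int_U|q-p^*|+\Big(\frac{|U|\log M}{n}\Big)^{1/2}.$$

**PROOF:** By G.1, we may replace Lebesgue measure by $G$. The claim is trivial unless $\log M\le nG(U)$.

Let $\Delta$ be the largest absolute difference between one of the at most $M^3$ averages in (5.1) and its expectation. The summands are bounded by one and have variance at most $G(U)$. Bernstein's inequality gives $E\Delta\lesssim(G(U)\log M/n)^{1/2}$. For any $q\in P$, the choice $(q',q'')=(\hat q,q)$ gives

$$\int_U|\hat q-q|\,dG\le Z(\hat q)+Z(q)+2\Delta\le2Z(q)+2\Delta\le2\int_U|q-p^*|\,dG+4\Delta .$$

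The triangle inequality completes the proof. Q.E.D.

We write $3I$ for the interval with the same center as $I$ and three times its length.

**LEMMA B.2 (partition):** *The interval $J_j$ can be partitioned into intervals $I$ with $|I|\ge\delta_j/2$ and $\sum_I|I|^{1/2}\lesssim S(\delta_j)$, such that the following holds. For each $I$, $3I\subset[1,4]$, and there is an affine function $\lambda_I$, with slope in $[1/L,L]$, for which $|\varphi-\lambda_I|\lesssim\delta_j$ on $3I$.*

**PROOF:** Write $\delta=\delta_j$. Take a partition of $[2,3]$ that is admissible for $S(\delta)$ and whose sum is at most $2S(\delta)$. Add the two margins of $J_j$, which have deviation $O(\delta)$.

Moving from left to right, merge intervals into blocks, closing a block as soon as its length reaches $\delta$. Nothing is left over, because the right margin is longer than $\delta$. Merging does not increase the sum of square roots.

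Each block consists of one original interval and a part shorter than $\delta$. On the $\delta$-neighborhood of the block, $\varphi$ is therefore within $O(\delta)$ of the extended chord of that interval.

Cut a block of length $\ell$ at distances $\ell/2,\ell/4,\dots,2^{-k}\ell$ from each endpoint, where $\delta/2\le2^{-k}\ell<\delta$. The square roots of the resulting lengths sum to $O(\ell^{1/2})$. The triple of each piece lies in the $\delta$-neighborhood of the block. Q.E.D.

Let $e_j=E\int_{J_j}|f_j(t)-p^*(t,X_j)|\,dt$.

**LEMMA B.3 (transfer):** *For $j=1,\dots,m$,*

$$e_j\lesssim e_{j-1}+\nu_j+S(\delta_j)\left[\frac{(\delta_j/\nu_j)^{K/2}+(\delta_{j-1}/\nu_j)^{1/2}}{n_j\delta_j^d}\right]^{1/2}.$$

**PROOF:** Write $\delta=\delta_j$, $\delta'=\delta_{j-1}$, and $\nu=\nu_j$, so that $\nu\le\delta\le\delta'/2$. We condition on the earlier steps.

We first bound the sizes of the nets. If $h\in W_\varphi$, then $|h-\lambda_I|\lesssim\delta$ on $3I\times B(\delta)$, by W.1, W.3, and Lemma B.2. Rescale $I\times B(\delta)$ to the unit cube. By (F.4) and W.1, $h-\lambda_I$ becomes $O(\delta)$-Lipschitz. By (F.1), net (a) has logarithmic size $O((\delta/\nu)^{K/2})$.

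Next let $\tau=h(\cdot,x')^{-1}$, with $x'\in B(\delta')$. This function is convex. If $v$ is within $|I|/L$ of $V_I$, there is a $t\in3I$ with $|\varphi(t)-v|\le L\delta$. Both $\tau(v)$ and $\lambda_I^{-1}(v)$ are then within $O(\delta')$ of $t$. Since $|V_I|\lesssim|I|$, (F.4) and (F.1), applied to $\lambda_I^{-1}-\tau$, show that net (b) has logarithmic size $O((\delta'/\nu)^{1/2})$.

We now bound the approximation error. Let

$$f=p^*(\cdot,X_{j-1}),\qquad s(t,x)=h^*(\cdot,X_{j-1})^{-1}\big(h^*(t,x)\big).$$

Then $p^*=f\circ s$. The function $s$ and every $\tilde s=\tilde\tau\circ\tilde h$ have slopes in $t$ between $L^{-2}$ and $L^2$. They differ from $t$ by at most $L^2(\delta+\delta')$, so they take values in $J_{j-1}$. In particular, the candidates are well defined.

For each $I$, some $\tilde s_I$ satisfies $|\tilde s_I-s|\le z$ on $I\times B(\delta)$, where $z=(L+1)\nu$. For fixed $x$,

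$$\int_I|f_{j-1}(\tilde s_I)-p^*|\,dt\le L^2\int_{\tilde s_I(I,x)}|f_{j-1}-f|+\int_I[f(s+z)-f(s-z)]\,dt .$$

By (F.3), the last terms sum over $I$ to $O(\nu)$. The intervals $s(I,x)$ do not overlap and have lengths at least $\nu/(2L^2)$. Each $\tilde s_I(I,x)$ lies within $z$ of $s(I,x)$, so these intervals have bounded overlap. The first terms therefore sum to $O(\int_{J_{j-1}}|f_{j-1}-f|)$.

Apply Lemma B.1 on each $I\times B(\delta)$, sum over $I$, and divide by the volume of $B(\delta)$. Since $\sum_I|I|^{1/2}\lesssim S(\delta)$, the claim follows. Q.E.D.

**PROOF OF THE UPPER BOUND IN THEOREM 1:** By (F.1)–(F.3), the functions $F\circ h$ have an $L^1(T_0)$ net of radius $\nu$ and logarithmic size $O(\nu^{-K/2}+\nu^{-1})=O(\nu^{-K/2})$. Lemma B.1 gives

$$E\int_{T_0}|\hat p-p^*|\lesssim N^{-2/(K+4)}.\tag{B.1}$$

We have $\varepsilon\ge N^{-1/(K+1)}$ and $1+\gamma=2(K+1)/(K+4)$. Hence $e_0\lesssim\varepsilon^{1+\gamma}\le\varepsilon R_0^{-\gamma}$.

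Because $R_{j-1}=R_j^2$, the numerator in Lemma B.3 is at most $2R_j^{(1+\gamma)K/2}$. Also $S(\delta_j)^2\le S(\varepsilon)^2\le N\varepsilon^{K+1}$, and $(1+\gamma)K/4-d/2=-\gamma$. Therefore

$$e_j\le Ce_{j-1}+C\,2^{(m-j)/2}\,\varepsilon R_j^{-\gamma}.$$

Since $R_{m-k}\ge2^{2^k}$, iteration gives

$$e_m\lesssim\varepsilon\sum_{k=0}^m(2C)^k\,2^{-\gamma2^k}.$$

If $K\ge3$, then $\gamma>0$ and the sum is bounded. If $K=2$, the sum is at most a power of $\log N$, because $2^m\lesssim\log N$.

Finally, $|h^*(t,X_m)-\varphi(t)|\le4L\varepsilon$ on $[2,3]$. By (F.3), $E\|\hat F-F^*\|_\varphi\lesssim e_m+\varepsilon$. Q.E.D.

**PROOF OF THE UPPER BOUND IN THEOREM 2(ii):** Divide $[2,3]$ into intervals $I$ of length $\delta\asymp N^{-1/(K+2)}$. Estimate $F^*$ on $I$ by the mean response in $I\times B(\delta)$, or by zero if that box is empty.

By W.1 and W.3, for each $t\in I$, all probabilities in the box lie between $F^*(t-(L+1)\delta)$ and $F^*(t+(L+1)\delta)$. By (F.3), the integrated bias is $O(\delta)$. The expected stochastic error is $O((N\delta^K)^{-1/2})=O(\delta)$. Q.E.D.

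**PROOF OF THE COROLLARY:** The error $|\hat h(r)-\bar h(r)|$ is at most the measure of the set of $v\in[\varphi(2),\varphi(3)]$ for which $1[\hat F(v)\le\hat p(r)]\ne1[v\le h^*(r)]$. At such a pair $(v,r)$,

$$c_0|v-h^*(r)|\le2\max\{|\hat F(v)-F^*(v)|,\ |\hat p(r)-p^*(r)|\}.$$

Where the second entry is larger, integrate first over $v$. Elsewhere, integrate first over $r$, using the fact that $\{r\in T_0:|h^*(r)-v|\le z\}$ has volume $O(z)$. This gives

$$c_0\int_{T_0}|\hat h-\bar h|\lesssim\|\hat F-F^*\|_\varphi+\int_{T_0}|\hat p-p^*| .$$

Now use (B.1) and $N^{-2/(K+4)}\le\varepsilon_N$. Q.E.D.

## APPENDIX C

In this appendix, we prove Theorem 3. Lemma C.1 constructs a pair with a large likelihood. Lemmas C.2 and C.3 are used to show that no pair with $F$ close to $F^*$ does as well.

Constants here depend only on $K$, $L$, and $\kappa$, unless dependence on $b$ or $\theta$ is indicated. We take $\theta$ small enough that the density on $U_0$ is of order one and exceeds $\theta$. Where needed, probabilities are outer probabilities.

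We use the coordinates $(u,x)$, which preserve volume. In them, $h^*=u$ and $p^*=u/5$ on $T$. Let $\ell(p)$ be the log-likelihood of $p=F\circ h$ minus that of $p^*$. Put

$$\delta=N^{-2/(K(K+2))},\qquad a_N=\delta^{(K+1)/2},\qquad\beta=1-\frac{2(K+1)}{K(K+2)}>0 .$$

Then $Na_N^2=N^\beta$ and $\delta^{1/2}=Na_N^{K+1}$.

**LEMMA C.1 (a large likelihood):** *There exist $c_1,\theta_1>0$ such that, for all $b>0$ and $\theta\le\theta_1$, $\Pr(\max\ell\ge c_1N^\beta)\to1$.*

**PROOF:** Let $s\in(0,1)$ be a small constant, and put $\nu=sa_N^2$ and $a=s^{1+K/2}a_N$. Let $\chi(u)=u+\delta(u-1)(4-u)$ on $[1,4]$, continued linearly. Define

$$h_0=\min\{t,\chi(u)\},\qquad F(v)=\frac a5\Big\lfloor\frac{\chi^{-1}(v)}a\Big\rfloor,$$

with $F$ truncated to $[0,1]$. Then $h_0\in W_\varphi$.

On $T$, we have $u\le h_0\le\chi(u)$, and $h_0=\chi(u)$ unless $\|x\|\lesssim\delta$. In this tube the density is at most $\theta$. Hence $p_0=F\circ h_0$ satisfies

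$$\int(p_0-p^*)^2dG\lesssim a^2+\theta\delta^{K+1}.$$

Both probabilities are bounded away from zero and one. So $-E\,\ell(p_0)$ and the variance of $\ell(p_0)$ are at most a constant times $N$ times this bound. With probability tending to one,

$$\ell(p_0)\ge-C(s^{K+2}+\theta)N^\beta.\tag{C.1}$$

Pack $U_0$ with cells whose side is $(\nu/\delta)^{1/2}$ in $u$ and $\nu^{1/2}$ in each coordinate of $x$. Their number is

$$M\asymp\delta^{1/2}\nu^{-K/2}=N\nu/a .$$

Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals one on a smaller cube. The *bump* of a cell is this function, rescaled to the cell and multiplied by $c_2\nu$. Let $\Phi(u,x)$ be $\chi(u)$ plus the bumps of any collection of cells.

We check that $\Phi$ is concave in the original coordinates $(t,x)$. Along a straight line in those coordinates, $\ddot u=-2\kappa|\dot x|^2$ on $U_0$, where $|\cdot|$ is the Euclidean norm. Since $\Phi_u\ge1/2$ for large $N$, the second derivative of $\Phi$ along the line is at most

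$$-2\delta\dot u^2-\kappa|\dot x|^2+Cc_2\big(\delta^{1/2}|\dot u|+|\dot x|\big)^2 .$$

This is nonpositive when $c_2$ is small. Away from the bumps, $\Phi=\chi\circ h^*$ is locally concave. The gradients of the bumps tend to zero. Hence $\min\{t,\Phi\}\in W_\varphi$, and this function equals $\Phi$ on $U_0$.

Adding the bump of a cell raises the probability by $a/5$ on a subset $E$ of the cell, and changes nothing else. The number of steps of $F$ across a cell tends to infinity, and $\nu/a\to0$. So $E$ occupies a fraction of order $\nu/a$ of the cell, and $G(E)\asymp1/N$, with constants independent of $s$.

Call a cell *good* if $E$ contains exactly one observation and its response is one. Each cell is good with probability at least $c$. Replacing one observation changes the number of good cells by at most two, and only if the old or new point lies in one of the sets $E$. By the Efron-Stein inequality, the variance of this number is $O(M)$. With probability tending to one, there are thus at least $cM/2$ good cells.

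Adding their bumps raises $\ell$ by at least a constant multiple of $aM\asymp sN^\beta$. In view of (C.1), it suffices to choose $s$ small and then $\theta_1$ small. Q.E.D.

For the next two lemmas, let $\Lambda$ be an interval and $0<w\le1/2$. Let $\Lambda_j$ be the $(jw/5)$-neighborhood of $\Lambda$, and suppose that $\Lambda_5\subset[1,4]$. *In these two lemmas, $\lesssim$ and $O(\cdot)$ allow a factor $Cw^{-C}$.* For $(h,F)\in W_\varphi\times\Gamma$ and $p=F\circ h$, put

$$\alpha_x^2=\int_{\Lambda_5}(p-p^*)^2(u,x)\,du,\qquad\alpha(p)^2=\int_{B(1)}\alpha_x^2\,dx,\qquad\Delta(F)=\int_{\Lambda_4}|F-F^*| .$$

We will use one more fact.

**(F.5)** If $f$ is concave on a cube centered at $0$, then $|f(0)|$ is at most a constant times the mean of $|f|$ on the cube. To see this, average the inequalities $[f(z)+f(-z)]/2\le f(0)\le2f(z/2)-f(z)$.

**LEMMA C.2 (stability):**

*(i) $\Delta(F)\lesssim\alpha(p)^{2/(K+1)}$.*

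*(ii) $|h-h^*|\lesssim\alpha(p)^{2/(K+1)}$ on $\Lambda_2\times B(1)$.*

*(iii) If $\Lambda=[2.4,2.6]$, $w=0.4$, and $0<\rho\le c$, then $|h-h^*|\lesssim\Delta(F)+\rho^2+\alpha(p)\rho^{-d/2}$ on $\Lambda_1\times Q_0$.*

**PROOF:** By W.1 and W.3, $|h(u,x)-u|\le2L\|x\|$ on $T$. The mean of $\alpha_x$ over a cube of side $\rho$ in $B(1)$ is at most $\alpha(p)\rho^{-d/2}$.

(i) Let $z=2L\|x\|\le w/5$. For $v\in\Lambda_4$, we have $p(v-z,x)\le F(v)\le p(v+z,x)$. Hence $\Delta(F)\lesssim\|x\|+\alpha_x$. Average over $B(\rho)$, with $\rho=cw\,\alpha(p)^{2/(K+1)}$. If $\alpha(p)=0$, let $\rho$ tend to zero instead.

(ii) Fix $x$. For $u\in\Lambda_3$, let $\tilde u$ be the point of $[u-w/5,u+w/5]$ nearest to $h(u,x)$. It lies in $\Lambda_4$ and between $u$ and $h(u,x)$. As a function of $u$, it has slope at least $1/L$. Since $F$ is nondecreasing,

$$|\tilde u-u|/5\le|F(\tilde u)-F^*(\tilde u)|+|p-p^*|(u,x).$$

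Also $|h(u,x)-u|\le(10L/w)|\tilde u-u|$. Integrate over $\Lambda_3$ and apply (F.5) to the concave function $u\mapsto h(u,x)-u$. This gives

$$M(x):=\sup_{u\in\Lambda_2}|h(u,x)-u|\lesssim\Delta(F)+\alpha_x.\tag{C.2}$$

The function $M$ is $2L$-Lipschitz. Average (C.2) over a cube in $B(1)$ that contains $x$ and has side $\rho$ as in (i), and then use (i).

(iii) Hold the original coordinate $t$ fixed, and let $x$ vary over a cube of side $\rho$ centered at the given point. Then $u$ remains in $\Lambda_2$, and $h-h^*$ is within $O(\rho^2)$ of a concave function of $x$. Apply (F.5) and (C.2). Q.E.D.

Following a standard device (see Birgé and Massart (1993)), define

$$m_p=2y\log\frac{p+p^*}{2p^*}+2(1-y)\log\frac{2-p-p^*}{2(1-p^*)} .$$

This function is bounded, and for each $y$ it is monotone and Lipschitz in $p$. If $1+z$ is the likelihood ratio of one observation, then $m_p=2\log(1+z/2)$ and $-1\le z\le4$. On this range, $\log(1+z)\le m_p\le z-cz^2$. Therefore

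$$\ell(p)\le\sum_im_p(y^i,r^i),\qquad E\,m_p\le-c\int(p-p^*)^2dG.\tag{C.3}$$

For $U\subset T$, let $Y_U(p)$ be $\sum_i1[r^i\in U]\,m_p(y^i,r^i)$ minus its expectation.

**LEMMA C.3 (local gain):** *Let $Q\subset B(1)$ be a cube of side at least $1/3$ that lies in one closed orthant. Let $U\subset\Lambda\times Q$, suppose that $g\le\omega$ on $U$, and put $n=N\omega$. Let $0<a_0\le D_0\le1$ satisfy $D_0^{1/2}\le na_0^{K+1}$. Let $\mathcal P\subset W_\varphi\times\Gamma$ be a set of pairs for which*

$$|h-h^*|\lesssim D_0\max\{1,\alpha(p)/a_0\}\quad\text{on }\Lambda_1\times Q.\tag{C.4}$$

*Then, for $0<\mu\le1$ and $A\ge1$,*

$$\Pr\Big(\sup_{\mathcal P}\,[Y_U(p)-\mu n\,\alpha(p)^2]\ge Ana_0^2\Big)\lesssim\frac1{\mu A^{1/2}} .$$

**PROOF:** For $\rho\ge1$, put $a=\rho a_0$ and $D=\rho D_0$. Let $\mathcal P_\rho$ consist of the members of $\mathcal P$ with $\alpha(p)\le a$. We will show that

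$$E\sup_{\mathcal P_\rho}\max\{Y_U(p),0\}\lesssim\rho\,na_0^2.\tag{C.5}$$

This suffices. Indeed, divide $\mathcal P$ according to the smallest $k\ge0$ for which $\alpha(p)\le2^kA^{1/2}a_0$. On the $k$-th part, the event in the lemma requires $Y_U(p)\ge\mu4^{k-1}Ana_0^2$. Markov's inequality and summation over $k$ give the result.

Since $\alpha(p)$ is bounded, we may assume $a\le C$ in proving (C.5). For $0<\nu\le a$, put $\mathcal H(\nu)=D^{1/2}\nu^{-K/2}$.

*Step 1: The indices in $\mathcal P_\rho$ have a $\nu$-net on $\Lambda\times Q$, in the supremum norm, of logarithmic size $O(\mathcal H(\nu))$.*

If $D\ge cw$, this follows directly from (F.1). Otherwise, cut each edge of $Q$ into equal intervals of length of order $D^{1/2}$. Halve the two outermost intervals repeatedly, until the end intervals have length at most $D$. There are $O(D^{-1/2})$ intervals, and all but the two end intervals have their triples inside the edge.

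Consider a product of such intervals, and enlarge it by tripling each factor that is not an end interval. On the enlarged box, $\psi$ is within $CD$ of one of its tangent planes $\tilde\psi$. Use the affine coordinates $(u',x)$, where $u'=t-\tilde\psi(x)$. By (C.4), the concave function $h-u'$ is $O(D)$ when $u'\in\Lambda_{2/3}$ and $x$ is in the enlarged box.

The product of $\Lambda_{1/3}$ and the original box, in these coordinates, contains the part of $\Lambda\times Q$ over that box. Rescale it to the unit cube. Then $h-u'$ is $O(D)$-Lipschitz, by W.1 in the directions of end intervals and by (F.4) in the other directions.

By (F.1), each of the $O(D^{-d/2})$ boxes contributes $O((D/\nu)^{K/2})$ to the logarithmic size. The total is $O(\mathcal H(\nu))$.

*Step 2: Brackets.*

Since $K\ge3$ and $\nu\le\min\{C,D\}$, we have $1/\nu\lesssim\mathcal H(\nu)$. We can therefore divide $\mathcal P_\rho$ into $\exp\{O(\mathcal H(\nu))\}$ groups, within which the indices differ by at most $\nu$ and the distribution functions are related as in (F.2).

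For $p=F\circ h$, let $p^{\pm z}$ be $F(h\pm z)\pm z$, truncated to $[0,1]$. Choose one member $q$ of each group. Every $p$ in that group satisfies, on $\Lambda\times Q$,

$$q^{-(z+2\nu)}\le p^{-z}\le p^{+z}\le q^{+(z+2\nu)}\qquad(0\le z\le2\nu).\tag{C.6}$$

By W.1, the width $q^{+4\nu}-q^{-4\nu}$ is at most $8\nu+\zeta$, where $\zeta=q(u+4L\nu,x)-q(u-4L\nu,x)$. We claim that

$$\int_{\Lambda\times Q}(q^{+4\nu}-q^{-4\nu})\lesssim\nu,\qquad\int_{\Lambda\times Q}(q^{+4\nu}-q^{-4\nu})^2\lesssim\nu a.\tag{C.7}$$

The first bound follows from (F.3), and it implies the second if $a\ge cw$.

If $a<cw$, fix $x$ and cover $\Lambda$ by consecutive intervals of length $a$. Let $V_k$ be the increase of $q(\cdot,x)$ over the $4La$-neighborhood of the $k$-th interval. On that interval, $\zeta\le V_k$ and $\int\zeta\,du\le8L\nu V_k$. Hence $\int_\Lambda\zeta^2du\lesssim\nu\sum_kV_k^2$.

By monotonicity, $V_k$ is at most $Ca$ plus the means of $|q-p^*|$ over the two intervals of length $a$ that adjoin this neighborhood. So $\sum_kV_k^2\lesssim a+\alpha_x^2/a$. Integrating over $x$, and using $\alpha(q)\le a$, proves (C.7).

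*Step 3: The maximal inequality.*

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). It states that, for a class of functions bounded by a constant and with $L^2$ norms less than $\sigma$, the expected supremum of the absolute centered sums of $N$ observations is at most $C(N^{1/2}J+J^2/\sigma^2)$. Here

$$J=\int_0^\sigma\big(1+\log N_{[\,]}(z)\big)^{1/2}dz,$$

and $N_{[\,]}(z)$ is the number of brackets of $L^2$ size $z$ needed to cover the class.

Put $\nu_0=a_0^2$. For each group at level $\nu_0$, with chosen member $q$, define

$$\bar m=1[r\in U]\,\big\{y\,m_{q^{+2\nu_0}}+(1-y)\,m_{q^{-2\nu_0}}\big\}.$$

For $p$ in that group, $\bar m\ge1[r\in U]\,m_p$. By (C.7), the expected difference is $O(\omega\nu_0)$. Thus $Y_U(p)$ exceeds the centered sum of $\bar m$ by at most $O(n\nu_0)$.

The functions $\bar m$ form a finite class of logarithmic size $O(\mathcal H(\nu_0))$. Their $L^2$ norms are less than some $\sigma$ with $\omega^{1/2}a\le\sigma\lesssim\omega^{1/2}a$. By (C.6) and (C.7), for $\nu_0\le\nu\le a$ the class is covered by $\exp\{O(\mathcal H(\nu))\}$ brackets of size $O((\omega a\nu)^{1/2})$.

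Because $K>2$, the integral $J$ is dominated by the level $\nu_0$. That is, $J^2\lesssim\omega a\nu_0\mathcal H(\nu_0)$. The left side of (C.5) is therefore

$$O\Big(n\nu_0+\big(na\nu_0\mathcal H(\nu_0)\big)^{1/2}+\nu_0\mathcal H(\nu_0)/a\Big).$$

Finally, $\mathcal H(\nu_0)=\rho^{1/2}D_0^{1/2}a_0^{-K}\le\rho^{1/2}na_0$. Each of the three terms is thus at most $\rho\,na_0^2$. Q.E.D.

**PROOF OF THEOREM 3:** Cut $[1,4]$ at the distances $3\cdot2^{-k}$, $k\ge1$, from each endpoint. Each resulting interval $\Lambda$ is as long as its distance from the nearer endpoint. Give it $w=|\Lambda|/2$.

The *outer regions* are the sets $U=(\Lambda\times Q)\setminus U_0$, where $Q$ is the intersection of $B(1)$ with a closed orthant. For these, take $\omega_U=\theta(4w)^b$. For $U_0$, take $\Lambda=[2.4,2.6]$, $w=0.4$, and $Q=Q_0$, and let $\omega_{U_0}$ be the density on $U_0$. Put $n_U=N\omega_U$, and let $\alpha_U$ be the function $\alpha$ associated with $U$.

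The intervals $\Lambda_5$ have bounded overlap. On $\Lambda_5\times B(1)$, the density is at least $4^{-b}\omega_U$ for an outer region, and at least $\theta$ for $U_0$. Hence (C.3) gives

$$\ell(p)\le\sum_U\big[Y_U(p)-\mu_Un_U\alpha_U(p)^2\big]-cN\int(p-p^*)^2dG,\tag{C.8}$$

with $\mu_U=c4^{-b}$ for the outer regions and $\mu_{U_0}=c\theta$.

*The outer regions.* Those with $n_U<1$ contain a bounded expected number of observations in total. They contribute at most $O_p(1)$ to (C.8), uniformly in $p$.

For each of the others, take $D_0=n_U^{-2/(K(K+2))}$ and $a_0=D_0^{(K+1)/2}$. Then $D_0^{1/2}=n_Ua_0^{K+1}$ and $n_Ua_0^2=n_U^\beta$. By Lemma C.2(ii), condition (C.4) holds on all of $W_\varphi\times\Gamma$.

Let $Cw^{-C_*}$ be the resulting factor in Lemma C.3. The exponent $C_*$ does not depend on $b$ or $\theta$. Fix $b$ so that $b\beta>2C_*+2$, and apply the lemma with $Aw^{-2C_*-2}$ in place of $A$. Summing over the regions shows that, outside an event of probability $C_bA^{-1/2}$, the outer regions contribute at most

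$$C_bA\,\theta^\beta N^\beta+O_p(1)\tag{C.9}$$

to (C.8), simultaneously for all $p$.

*The upper bound.* The same choice of $D_0$ and $a_0$ applies to $U_0$. The sum in (C.8) is therefore bounded above by $O_p(N^\beta)$, uniformly in $p$. At a maximizer, $\ell\ge0$. Hence

$$\int(\hat F_N\circ\hat h_N-p^*)^2dG=O_p(a_N^2).$$

Lemma C.2(i), with $\Lambda=[2,3]$ and $w=1/2$, gives $\|\hat F_N-F^*\|_\varphi=O_p(\delta)$.

*The lower bound.* Choose $A$ so that $C_bA^{-1/2}\le1/10$. Then choose $\theta\le\theta_1$ so that $C_bA\theta^\beta\le c_1/4$, where $c_1$ and $\theta_1$ come from Lemma C.1.

For $0<s<1$, let $\mathcal P$ be the set of pairs with $\|F-F^*\|_\varphi\le s\delta$. On $U_0$, now take

$$D_0=s\delta,\qquad a_0=\big(D_0^{1/2}/n_{U_0}\big)^{1/(K+1)}.$$

Then $a_0\lesssim\delta^{(K+1)/2}$. Since $(K+1)/2>1+d/4$, we have $a_0\le D_0^{1+d/4}$ for large $N$. Lemma C.2(iii), with $\rho^2=D_0$, shows that every pair in $\mathcal P$ satisfies

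$$|h-h^*|\lesssim D_0+\alpha(p)D_0^{-d/4}\le2D_0\max\{1,\alpha(p)/a_0\}\quad\text{on }\Lambda_1\times Q_0 .$$

This is (C.4), with a constant that does not depend on $s$.

By Lemma C.3, there is an $A'$, depending on $\theta$ but not on $s$, such that the following holds with probability at least $9/10$. For every pair in $\mathcal P$, the region $U_0$ contributes to (C.8) at most

$$A'n_{U_0}a_0^2\le CA's^{1/(K+1)}N^\beta .$$

Choose $s$ so that this is at most $c_1N^\beta/4$.

Together with (C.9), this shows that, with probability at least $4/5-o(1)$, every pair in $\mathcal P$ has $\ell(p)\le3c_1N^\beta/4$. By Lemma C.1, the maximum of $\ell$ is at least $c_1N^\beta$ with probability tending to one. When both events occur, no maximizer belongs to $\mathcal P$, and so $\|\hat F_N-F^*\|_\varphi>s\delta$. Q.E.D.
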